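\documentclass[12pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diver}{div}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{rem}[teo]{Remark}

\title{Nonparametric inference on Fokker--Planck models\\ without estimating the score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the time-independent potential $V$ of a Fokker--Planck equation on the $d$-dimensional torus from $N$ particles that follow its velocity field and are recorded with time step $h$. The initial density is unknown and, like $V$, has H\"older regularity $s>1$. Under a generic condition on the flow, the minimax mean squared error for $\nabla V$ has exact order $N^{-2(s-1)/d}$ for every $h$ below a fixed threshold. There is no discretization term. The rate is faster than the score estimation rate $N^{-2(s-1)/(2s+d)}$, which cannot be beaten at equilibrium or for time-dependent potentials. We also find the minimax rate for noisy positions, up to a logarithm.
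\end{abstract}

\section{Introduction}

\subsection{Motivation and related work}

Clouds of particles diffusing in a potential are basic models in physics, biology and machine learning. Their density solves the Fokker--Planck equation
\begin{equation}\label{FPE}
\partial_t\mu_t+\diver(\mu_tv_t)=0,\qquad v_t=-\nabla V-\nabla\log\mu_t .
\end{equation}
In this form the equation also describes deterministic particles moving with velocity $v_t$. Their flow underlies the transport map of \citet{KM} and the deterministic samplers of \citet{Song}.

\citet{MO} consider the problem of recovering $\nabla V$ from $N$ such particles, recorded with time step $h$. They build kernel estimators of $v_t$ and of the score $\nabla\log\mu_t$ and insert both in \eqref{FPE}. With two bounded derivatives the mean squared error is $O(h^2+N^{-2/(d+4)})$, the second term being the price of the score.\footnote{This is their formal bound at the best bandwidth. Their informal statement displays the exponent $6/(d+6)$. That exponent cannot hold uniformly over equilibria, by the proof of Proposition \ref{prop:slow} with $s=2$.} When $V$ does not depend on time they also average over the observation times, which improves neither term.

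We ask whether the score has to be estimated at all when the potential is time-independent. The particles are a sample from $\mu_t$, but they are also pushed by $\mu_t$, so their motion might say more about the density than their distribution does. We show that generically it does. The motion alone separates the two terms of $v_t$, at a fixed time step and at the rate of noiseless interpolation.

The closest statistical result is due to \citet{YBM}. For noiseless trajectories they prove that the minimax rate for the \emph{velocity}, with smoothness $\beta_T$ in time and $\beta_X$ in space, is $h^{2\beta_T}\vee N^{-2\beta_X/d}$. Using their estimator in \eqref{FPE} leaves the score error untouched and still requires $h\to0$. Identifiability of the drift when the densities are \emph{known} is studied in \citep{Guan,BY}. Inference at a fixed time step is developed for stochastic paths in \citep{GHR,Nickl}, and interpolation rates for random designs appear in \citep{KK}.

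Our proofs adapt two ideas from other fields. The condition on the flow is modeled on the absence of bounded cotangent orbits in the theory of structural stability \citep{Robbin,Mane}. The regularity of the flow comes from Cauchy invariants and a div--curl estimate, a method used for the Euler equations in \citep{CS,KTV}. For the Gaussian potential on $\R^d$, a similar gain of regularity was proved by other means, up to a logarithm, in \citep{Steph}. Here the potential itself is only H\"older.

\subsection{Setting}

Let $\Pi^d=\R^d/2\pi\Z^d$. Fix $T>0$ and a non-integer $s>1$. A \emph{model} is a pair $\vartheta=(V,\mu_0)$ with $V,\log\mu_0\in C^s(\Pi^d)$ and $\int e^{-V}=\int\mu_0=1$. The models with $\|V\|_{C^s},\|\log\mu_0\|_{C^s}\le L$ form a set $\B_L$. We give it the $C^1$ topology, in which it is compact.

In terms of $u_t=e^V\mu_t$, equation \eqref{FPE} reads
\begin{equation}\label{back}
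\partial_tu_t=\A u_t,\qquad \A=\Delta-\nabla V\cdot\nabla,\qquad v_t=-\nabla\log u_t .
\end{equation}
The flow is defined by $\dot X_t=v_t\circ X_t$ and $X_0=\id$. We lift it to $\R^d$, so that $X_t-\id$ is periodic. It carries $\mu_0$ to $\mu_t$, that is,
\begin{equation}\label{mass}
\log\mu_t\circ X_t+\log\det\nabla X_t=\log\mu_0 .
\end{equation}
As in \citep{MO}, put $h=T/M$ and $t_j=jh$. The data are
\begin{equation}\label{data}
X^i_{t_j}=X_{t_j}(X_0^i),\qquad 0\le j\le M,\quad 1\le i\le N,\qquad (X_0^1,\dots,X_0^N)\sim\mu_0^{\otimes N}.
\end{equation}
Both $V$ and $\mu_0$ are unknown. Speeds are bounded on $\B_L$ (Theorem \ref{teo:reg}), so for small $h$ the positions on the torus determine the lifted positions. The threshold $M_0$ below is always taken large enough for this.

\subsection{Results and organization of the paper}

Our results concern models whose flow can steepen any gradient, in the sense of Assumption 2. For every $V$ this holds for an open and dense set of initial densities. In dimension one it holds whenever $\mu_0\neq e^{-V}$.

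\begin{teo}[MINIMAX MSE; informal]
For steepening models and every $M$ above a constant $M_0$,
\[
\inf_{\widehat{\nabla V}}\,\sup_{\vartheta}\ \E|\widehat{\nabla V}(x)-\nabla V(x)|^2\asymp N^{-2(s-1)/d}.
\]
\end{teo}

Thus $M_0+1$ observation times are as good, in the minimax sense, as continuous observation. With two bounded derivatives, the bound $h^2+N^{-2/(d+4)}$ becomes $N^{-2/d+\varepsilon}$ for any $\varepsilon>0$. For $s>1+d/2$ the rate is faster than $1/N$. The improvement needs both a system in motion and a potential at rest.

\begin{teo}[WHEN THE SCORE IS NEEDED; informal]
At equilibrium, or if the potential may depend on time, no estimator has a worst-case rate better than $N^{-2(s-1)/(2s+d)}$.
\end{teo}

Exact positions are not essential.

\begin{teo}[NOISY POSITIONS; informal]
Fix $M\ge M_0$, and add Gaussian errors of size $\sigma\le1$ to the positions at positive times. Up to a logarithm, the minimax rate is
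\[
N^{-2(s-1)/d}+(\sigma^2/N)^{2(s-1)/(2s+2+d)}.
\]
\end{teo}

This meets the score rate at $\sigma=N^{-1/(2s+d)}$. The gain therefore lasts until the noise reaches the optimal bandwidth of a kernel density estimator.

The mechanism is as follows. Suppose that two models have the same flow. By \eqref{mass}, the function $\log(\tilde\mu_t/\mu_t)$ is carried by that flow. By \eqref{FPE} its gradient is $\nabla V-\nabla\tilde V$, which does not change in time. If the flow can steepen every gradient, this gradient must vanish. We make the argument quantitative at a fixed time step. This costs two derivatives of $X_t$, and the rate is sharp because $X_t\in C^{s+1}$, although parabolic theory gives only $v_t\in C^s$.

Section \ref{sec:con} defines the estimators and states the assumptions. Sections \ref{sec:main} and \ref{sec:low} prove the upper and lower bounds, and Section \ref{sec:noise} treats noise. Genericity is proved in Section \ref{sec:gen} and regularity of the flow in Section \ref{sec:reg}. Section \ref{sec:tec} collects two technical lemmas.

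\medskip\noindent\textbf{Notation}
We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the norm of $L^p(\Pi^d)$, and $B_r$ for the open ball of radius $r$ at the origin. We put $I=[T/2,T]$. Objects attached to a second model $\tilde\vartheta$ carry a tilde. Unless stated otherwise, the constants $c,C>0$ depend only on $d,s,T,L$.

\section{Construction of estimators and assumptions}\label{sec:con}

\subsection{Interpolation estimator}

Let $\hat\vartheta=(\hat V,\hat\mu_0)$ be any element of $\B_L$ whose flow reproduces the data:
\begin{equation}\label{est}
\hat X_{t_j}(X_0^i)=X^i_{t_j}\qquad\text{for all }i,j.
\end{equation}
There is at least one, namely the true model. The definition has no bandwidth, and it never compares $\hat\mu_0$ with the empirical distribution of the particles.

\subsection{Estimator for noisy positions}

In the noisy experiment we observe $X_0^i$ and $Y_j^i=X^i_{t_j}+\sigma\epsilon_{j,i}\in\R^d$ for $j\ge1$. The $\epsilon_{j,i}$ are i.i.d.\ standard Gaussian vectors, independent of the initial positions. Split $\Pi^d$ into cubes $Q$ of side $b$, and let $N_Q$ count the initial positions in $Q$. Let $\bar\vartheta=(\bar V,\bar\mu_0)$ minimize
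\begin{equation}\label{crit}
\max_{1\le j\le M}\ \max_{Q:N_Q>0}\ \Big|\frac1{N_Q}\sum_{i:X_0^i\in Q}\big(Y^i_j-\tilde X_{t_j}(X_0^i)\big)\Big|
\end{equation}
over $\tilde\vartheta\in\B_L$.

Both estimators minimize a continuous function on the compact set $\B_L$ (Theorem \ref{teo:reg}), so we may and do choose them measurably. We make no claim about the cost of computing them.

\subsection{Assumptions}

\subsubsection{Assumption 1}
The model belongs to $\B_L$.

\subsubsection{Assumption 2}
Let $X_{t,t'}=X_{t'}\circ X_t^{-1}$. A \emph{word of length $n$} is a composition of $n$ maps $X_{t,t'}$, each with its own times $t,t'\in I$, in either order. A model is \emph{steepening} if, for every $x\in\Pi^d$ and $\xi\ne0$, there is a word $g$ with
\begin{equation}\label{steep}
|\nabla g(x)^{-\top}\xi|>2|\xi| .
\end{equation}
We assume that this holds with words of length at most $L$.

To interpret \eqref{steep}, note that if $f$ has gradient $\xi$ at $x$, then the transported function $f\circ g^{-1}$ has gradient $\nabla g(x)^{-\top}\xi$ at $g(x)$. We denote by $\Theta_L$ the class of models satisfying both assumptions.

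\begin{rem}\label{rem:open}
Inequality \eqref{steep} is open in $(x,\xi,\vartheta)$ by Theorem \ref{teo:reg}, and we may take $|\xi|=1$. By compactness, a steepening model needs only finitely many words. For all large $L$ it therefore belongs to $\Theta_L$, together with a neighborhood in $\B_L$.
\end{rem}

\section{Estimation of the potential}\label{sec:main}

The main theorem bounds the error in the potential. The same bound holds for the initial score.

\begin{teo}[MSE OF $\nabla\hat V$]\label{teo:up}
There are $M_0$ and $C$, depending only on $d,s,T,L$, such that for all $M\ge M_0$, $N\ge1$, $\vartheta\in\Theta_L$ and $x\in\Pi^d$,
\[
\E|\nabla\hat V(x)-\nabla V(x)|^2+\E|\nabla\log\hat\mu_0(x)-\nabla\log\mu_0(x)|^2\le CN^{-2(s-1)/d}.
\]
\end{teo}

It rests on a stability estimate. For two models put
\[
W=\tilde V-V,\qquad G_t=\log(\tilde\mu_t/\mu_t),\qquad e_t=\tilde v_t-v_t=-\nabla W-\nabla G_t,\qquad D_t=\tilde X_t-X_t .
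\]
With $\beta=\min\{1,s-1\}$, we measure the difference between their observable flows by
\[
\Lambda(x)=\max_{j\le M}\big(|D_{t_j}(x)|^\beta+|\nabla D_{t_j}(x)|+|\nabla^2D_{t_j}(x)|\big).
\]

\begin{prop}[Stability]\label{prop:stab}
There are $M_0$, $p>2$ and $C$, depending only on $d,s,T,L$, with the following property. If $M\ge M_0$, $\vartheta\in\Theta_L$ and $\tilde\vartheta$ is a random element of $\B_L$, then
\[
\sup_x\E\big(|\nabla W(x)|+|\nabla G_0(x)|\big)^p\le C\sup_x\E\Lambda(x)^p .
\]
In particular, $\|\nabla W\|_\infty\le C\|\Lambda\|_\infty$ for every $\tilde\vartheta\in\B_L$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{teo:up}]
Take $\tilde\vartheta=\hat\vartheta$, and let $n_0$ be the integer of Lemma \ref{lem:samp}. Call a cube \emph{filled} if each of its $n_0^d$ congruent half-open subcubes contains an initial position. Let $\rho(x)$ be the smallest number $2^{-l}$, $l\ge0$, for which the cube of that side centered at $x$ is filled. Put $\rho(x)=1$ if there is none.

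Each $D_{t_j}$ vanishes at the initial positions by \eqref{est}, and is bounded in $C^{s+1}$ by Theorem \ref{teo:reg}. Lemma \ref{lem:samp} gives $|\nabla^aD_{t_j}(x)|\le C\rho(x)^{s+1-a}$ for $a=0,1,2$; when $\rho(x)=1$ this is trivial. Since $(s+1)\beta\ge s-1$, we get $\Lambda(x)\le C\rho(x)^{s-1}$.

As $\mu_0\ge c$, a union bound gives $\Prob(\rho(x)>2^{-l})\le n_0^d\exp(-cN2^{-ld})$. With $q=p(s-1)$,
\[
\E\Lambda(x)^p\le C\sum_{l\ge1}2^{-lq}\exp(-cN2^{-ld})\le CN^{-q/d}.
\]
Proposition \ref{prop:stab} and Jensen's inequality finish the proof.
\end{proof}

\begin{rem}
The proof uses only that the initial positions are independent with densities bounded below. The theorem remains true if the tracked particles are a biased sample of the population.
\end{rem}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
\textbf{Step 1: finitely many words.}
By Theorem \ref{teo:reg}(b) and compactness, there is $\tau_1\in(0,T/2)$ with the following property, uniformly on $\B_L$. Moving each time in a word $g$ of length at most $L$ by at most $\tau_1$ changes $(\nabla g)^{-\top}$ by at most $1/2$.

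If $h\le\tau_1$, choose a set $\T\subset I$ of at most $1+T/\tau_1$ observation times such that every point of $I$ is within $\tau_1$ of $\T$. Let $\G$ consist of the words of $\vartheta$ with length at most $L$ and times in $\T$. It contains the identity. Put $\mathcal H=\{X_t^{-1}\circ g:t\in\T,\ g\in\G\}$. These two sets are deterministic. Their cardinalities, and the first derivatives of their elements and of the inverses, are bounded independently of $M$. By Assumption 2,
\begin{equation}\label{threehalves}
\max_{g\in\G}|\nabla g(x)^{-\top}\xi|\ge\tfrac32|\xi|\qquad\text{for all }x,\xi .
\end{equation}

\textbf{Step 2: $\nabla W$ is almost invariant.}
Subtracting \eqref{mass} for the two models gives
\[
G_t\circ X_t-G_0=\big(\log\tilde\mu_t\circ X_t-\log\tilde\mu_t\circ\tilde X_t\big)+\big(\log\det\nabla X_t-\log\det\nabla\tilde X_t\big).
\]
By Theorem \ref{teo:reg}, $\nabla\log\tilde\mu_t$ is bounded in $C^\beta$, and both flows are bounded in $C^2$ with Jacobians bounded below. For $t\in\T$, the gradient of the right side is therefore at most $C\Lambda$ pointwise. Let $\omega=\max_{t\in\T}\|e_t\|_\infty$. Since $\nabla G_t=-\nabla W-e_t$,
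\begin{equation}\label{WG}
|\nabla(W\circ X_t)+\nabla G_0|\le C(\omega+\Lambda),\qquad t\in\T .
\end{equation}
We eliminate $G_0$ between two times $t,t'\in\T$ and compose with $X_t^{-1}$:
\[
|\nabla(W\circ X_{t,t'})-\nabla W|\le C(\omega+\Lambda\circ X_t^{-1}).
\]
For a word $g=g_n\circ\dots\circ g_1$ we have $W\circ g-W=\sum_k(W\circ g_k-W)\circ g_{k-1}\circ\dots\circ g_1$. Hence
\[
|\nabla g(x)^\top\nabla W(g(x))-\nabla W(x)|\le C\omega+C\sum_{f\in\mathcal H}\Lambda(f(x)),\qquad g\in\G .
\]
Multiply by $\nabla g(x)^{-\top}$ and use \eqref{threehalves} with $\xi=\nabla W(x)$. The result is
\begin{equation}\label{key}
|\nabla W(x)|\le\tfrac23\max_{g\in\G}|\nabla W(g(x))|+C\omega+C\sum_{f\in\mathcal H}\Lambda(f(x)).
\end{equation}

\textbf{Step 3: choice of $p$.}
Let $K$ bound the cardinality of $\G$, and let $J\ge1$ bound the Jacobians of the inverses of its elements. Fix $p>d+2$ with $(KJ)^{1/p}\le5/4$. Bounding the $p$-th power of the maximum by the sum of $p$-th powers, we see that the first term on the right of \eqref{key} has $L^p$ norm at most $\frac56\|\nabla W\|_p$. We absorb it and use \eqref{WG}:
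\begin{equation}\label{delta}
\delta\coloneqq\|\nabla W\|_p+\|\nabla G_0\|_p\le C_1(\omega+\|\Lambda\|_p).
\end{equation}

\textbf{Step 4: removing the velocity.}
Let $\tau\le\min\{1,T/4\}$ and assume $h\le\tau$. Given $t\in\T$, choose an observation time $t'\in I$ with $\tau/2\le|t'-t|\le\tau$. Since $|D|\le C|D|^\beta$, Morrey's inequality gives $\|D_t\|_\infty+\|D_{t'}\|_\infty\le C\|\Lambda\|_p$.

On $I$ the field $\tilde v$ is uniformly Lipschitz in space, so
\[
\dot D_{t''}=e_{t''}\circ X_{t''}+O(|D_{t''}|).
\]
By Lemma \ref{lem:vel}, $\|e\|_{C^\kappa(I\times\Pi^d)}\le C\delta$. For $t''$ between $t$ and $t'$, Gronwall's inequality thus yields $|D_{t''}|\le C(\|\Lambda\|_p+\tau\delta)$. Moreover $|e_{t''}\circ X_{t''}-e_t\circ X_t|\le C\tau^\kappa\delta$. Integrating from $t$ to $t'$ and dividing by $|t'-t|$, we bound $e_t\circ X_t$ and obtain
\begin{equation}\label{omega}
\omega\le C_2\big(\tau^{-1}\|\Lambda\|_p+\tau^\kappa\delta\big).
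\end{equation}
The discretization error here is proportional to $\delta$, which is why it can be absorbed. The constants $C_1,C_2$ do not depend on $\tau$. Fix $\tau$ with $C_1C_2\tau^\kappa\le1/2$, and take $M_0\ge T/\min\{\tau,\tau_1\}$. Then \eqref{delta} and \eqref{omega} give $\delta+\omega\le C\|\Lambda\|_p$.

\textbf{Step 5: pointwise moments.}
Put $\lambda=\sup_x\|\Lambda(x)\|_{L^p(\Prob)}$ and $m=\sup_x\|\nabla W(x)\|_{L^p(\Prob)}<\infty$. By Step 4 and Fubini's theorem, $\|\omega\|_{L^p(\Prob)}\le C\lambda$. The maps in \eqref{key} are deterministic, so taking $L^p(\Prob)$ norms there gives
\[
m\le\tfrac23K^{1/p}m+C\lambda\le\tfrac56m+C\lambda .
\]
Thus $m\le C\lambda$. The bound on $\nabla G_0$ follows from \eqref{WG}.
\end{proof}

\begin{rem}
Stability can fail for $M=1$. Let $d=1$, let $V$ and $\mu_0$ be even, and let $\tilde V\in C^s$ be any normalized even potential. Consider the Markov operator that runs \eqref{FPE} with potential $\tilde V$ for time $T$ and then pushes forward by $X_T^{-1}$. Its kernel is positive and continuous, so it has a unique invariant density $\tilde\mu_0$. This density is even, and $\tilde\mu_0=X_T'\cdot\tilde\mu_T\circ X_T\in C^s$. The increasing maps $X_T$ and $\tilde X_T$ both fix $0$ and carry $\tilde\mu_0$ to $\tilde\mu_T$, so they coincide.
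\end{rem}

\section{Lower bounds}\label{sec:low}

\subsection{An invisible perturbation}

It is not enough to hide a bump of $V$ between the particles. Diffusion spreads its effect over the whole torus at once, and exact data detect arbitrarily small effects. We need a perturbation that has no effect on the velocity outside a small ball.

\begin{lema}\label{lem:cloak}
There are $L_0$, $r_0\in(0,1)$ and a smooth model $\vartheta$ such that, for each $r\le r_0$, there is a smooth model $\tilde\vartheta$ with the following properties.
\begin{enumerate}
\item[(a)] The models $\vartheta$, $\tilde\vartheta$ and $(\tilde V,\mu_0)$ belong to $\Theta_{L_0}$.
\item[(b)] $|\nabla\tilde V-\nabla V|\ge cr^{s-1}$ at some point.
\item[(c)] $|\tilde v_t-v_t|\le Cr^{s+1}\mathbf 1_{B_r}$, and $\tilde X_t=X_t$ outside $B_r$, for all $t\ge0$.
\item[(d)] $|\tilde\mu_0-\mu_0|\le Cr^s\mathbf 1_{B_r}+Cr^{s+2+d}$.
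\end{enumerate}
\end{lema}

\begin{proof}
\textbf{The base model.}
Take a smooth, even, $2\pi$-periodic function $\psi_1$ with $\psi_1'<0$ on $(0,\pi)$ and
\[
\psi_1(y)=1-\tfrac12y^2\ \text{ for }|y|\le1,\qquad \psi_1(y)=-1+\tfrac12(y-\pi)^2\ \text{ for }|y-\pi|\le1 .
\]
The quotient $(\psi_1''+\psi_1)/\psi_1'$ equals $y/2$ near $0$ and $(y-\pi)/2$ near $\pi$. It is smooth, odd and periodic, so it has a periodic primitive $U$. Put $\psi(x)=\sum_k\psi_1(x_k)$ and $V(x)=\sum_kU(x_k)$, with the constant in $U$ chosen so that $\int e^{-V}=1$.

Then $\A\psi=-\psi$, and consequently $\int\psi e^{-V}=0$. With $a=1/(2d)$, the function $u_t=1+ae^{-t}\psi$ is positive and solves \eqref{back}. This defines $\vartheta$. On $B_1$,
\begin{equation}\label{radial}
\psi=d-\tfrac12|x|^2,\qquad \nabla V=x/2,\qquad v_t=ae^{-t}x/u_t .
\end{equation}

The field $v_t$ is a positive multiple of $-\nabla\psi$, whose flow is a product of flows on the circle. Its zeros are hyperbolic. The $k$-th coordinate direction is tangent to the stable manifold through $x$ if $x_k\ne0$, and to the unstable manifold if $x_k\neq\pi$. By Lemma \ref{lem:crit}(b), $\vartheta$ is steepening.

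\textbf{The perturbation.}
Let $\chi$ be smooth and radial, equal to $1$ on $B_{1/2}$ and supported in $B_1$. Put
\[
\zeta=r^{s+2}\chi(\cdot/r)\,\psi,\qquad \tilde\psi=\psi+\zeta .
\]
Primes now denote radial derivatives. Let $w$ be the radial function that vanishes outside $B_r$ and satisfies
\[
w'=(\A\zeta+\zeta)/\tilde\psi' .
\]
The numerator is supported in the annulus $r/2\le|x|\le r$, because $\zeta$ is a constant multiple of $\psi$ on $B_{r/2}$. On this annulus $\tilde\psi'=-|x|+O(r^{s+1})$, so $w$ is smooth for small $r$. By construction,
\begin{equation}\label{eig}
\Delta\tilde\psi-\nabla(V+w)\cdot\nabla\tilde\psi=-\tilde\psi .
\end{equation}
As $r\to0$, the function $y\mapsto r^{1-s}w'(ry)$ converges with all derivatives to $-d\,\Delta\chi(y)/|y|$, which is not identically zero. Thus $\|\nabla^kw\|_\infty\le C_kr^{s-k}$ for every $k\ge0$, $\|w\|_{C^s}\le C$, and $\|\nabla w\|_\infty\ge cr^{s-1}$.

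Let $Z=\int e^{-V-w}$. By \eqref{eig}, $\int\tilde\psi e^{-V-w}=0$. Since $\psi=d+O(r^2)$ on $B_r$,
\[
0=\int\psi\,(e^{-V-w}-e^{-V})+\int\zeta e^{-V-w}=d\,(Z-1)+O(r^{s+2+d}).
\]
Define $\tilde V=V+w+\log Z$ and $\tilde\mu_0=e^{-\tilde V}(1+a\tilde\psi)$. Properties (b) and (d) follow.

By \eqref{eig}, $\tilde u_t=u_t+ae^{-t}\zeta$, which gives the bound on $\tilde v_t-v_t$. By \eqref{radial}, a path of $v$ that starts outside $B_r$ never enters it, so it is also a path of $\tilde v$. This proves (c). Finally, $\tilde\vartheta$ and $(\tilde V,\mu_0)$ stay bounded in $C^s$ and tend to $\vartheta$ in $C^1$ as $r\to0$. Remark \ref{rem:open} gives (a).
\end{proof}

\subsection{The minimax rate}

We use Le Cam's two-point method. Suppose that two systems have data laws $P,\tilde P$, and that their targets are at distance $\eta$. Then every estimator has, under one of them, mean squared error at least
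\begin{equation}\label{lecam}
\frac{\eta^2}4\int\min(dP,d\tilde P)\ \ge\ \frac{\eta^2}8\,e^{-\mathrm{KL}(\tilde P\|P)};
\end{equation}
see \citep[Chapter 2]{Tsy}.

\begin{teo}[MINIMAX LOWER BOUND]\label{teo:low}
For $L\ge L_0$, $x\in\Pi^d$ and all $M,N\ge1$,
\[
\inf_{\widehat{\nabla V}}\ \sup_{\vartheta\in\Theta_L}\E|\widehat{\nabla V}(x)-\nabla V(x)|^2\ge cN^{-2(s-1)/d}.
\]
The same holds if the trajectories are observed at all times $t\ge0$.
\end{teo}

\begin{proof}
The class $\Theta_L$ is invariant under translations, so we may assume that $x$ is the point in Lemma \ref{lem:cloak}(b). Take $r=c_0N^{-1/d}$ with $c_0\le r_0$ small. If no particle starts in $B_r$, the data are the same function of the initial positions under $\vartheta$ and $\tilde\vartheta$. Hence
\[
\int\min(dP,d\tilde P)\ge\Big(\int_{\Pi^d\setminus B_r}\min(\mu_0,\tilde\mu_0)\Big)^N\ge(1-Cr^d)^N\ge\tfrac12 .
\]
Apply \eqref{lecam} with $\eta\ge cr^{s-1}$.
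\end{proof}

\begin{rem}
For fixed $M$, the same exponent limits uniform recovery near every model and for every choice of starting points. Take $n=dNM+1$ bumps with disjoint supports, of width $r\asymp n^{-1/d}$ and height $r^s$. Add to $V$ a combination $w$ of them with coefficients on the boundary of $[-1,1]^n$, and normalize. The positions at positive times form a continuous map from this boundary to $\R^{n-1}$. By the Borsuk--Ulam theorem, $V+w$ and $V-w$ give the same data for some $w$, and $\|\nabla w\|_\infty\ge c(NM)^{-(s-1)/d}$.
\end{rem}

\subsection{Equilibrium and time-dependent potentials}

\begin{prop}\label{prop:slow}
Fix $\vartheta\in\B_L$, $x\in\Pi^d$ and $t_*\in[0,T]$. For every $N$ there is a second system, with potential $\tilde V_t$ and initial density $\tilde\mu_0$, such that $\sup_{t\le T}\|\tilde V_t\|_{C^s}+\|\log\tilde\mu_0\|_{C^s}\le C$ and the following holds. Every estimator of the gradient of the potential at $(t_*,x)$, based on the full trajectories, has mean squared error at least $cN^{-2(s-1)/(2s+d)}$ under one of the two systems. If $\mu_0=e^{-V}$, then $\tilde V$ is time-independent.
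\end{prop}

\begin{proof}
Let $r=N^{-1/(2s+d)}$ and $f=r^s\chi((\cdot-y)/r)-c_r$. The constant $c_r=O(r^{s+d})$ makes $\tilde\mu_0=\mu_0e^f$ a probability density. Choose $y$ so that $|\nabla f|\ge cr^{s-1}$ at $X_{t_*}^{-1}(x)$. Put
\[
\tilde\mu_t=\mu_t\exp(f\circ X_t^{-1}),\qquad \tilde V_t=V-f\circ X_t^{-1}.
\]
This pair solves \eqref{FPE} with the same velocity $v_t$, and the $C^s$ bounds follow from Theorem \ref{teo:reg}. The data laws differ only through the initial positions, so their divergence is at most $N\int(e^f-1)^2\mu_0\le CNr^{2s+d}=C$. Apply \eqref{lecam}. At equilibrium $X_t=\id$, so $\tilde V_t=V-f$.
\end{proof}

\section{Potential estimator: noisy case}\label{sec:noise}

In this section $M$ is fixed and the constants may depend on it. We do not determine the optimal dependence on $M$. Put
\[
R(n,\sigma)=n^{-2(s-1)/d}+(\sigma^2/n)^{2(s-1)/(2s+2+d)}.
\]

\begin{teo}[MSE WITH NOISE]\label{teo:noise}
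Let $L\ge L_0$ and $M\ge M_0$. For all $N\ge3$, $\sigma\in(0,1]$ and $x\in\Pi^d$,
\[
c\,R(N,\sigma)\le\inf_{\widehat{\nabla V}}\ \sup_{\vartheta\in\Theta_L}\E|\widehat{\nabla V}(x)-\nabla V(x)|^2\le C\,R(N/\log N,\sigma).
\]
The upper bound is attained by $\nabla\bar V$ for a suitable $b$.
\end{teo}

\begin{proof}
\textbf{Upper bound.}
For a large constant $A$, let
\[
b_N=A\max\big\{(\log N/N)^{1/d},\ (\sigma^2\log N/N)^{1/(2s+2+d)}\big\}.
\]
If $2n_0b_N>1$ the bound is trivial, since $\B_L$ is bounded. Otherwise choose $b\in[b_N,2b_N]$ with $2\pi/b$ an integer. There are at most $CN$ cubes. By the Chernoff and Gaussian tail bounds, outside an event of probability $CN^{-2(s-1)/d}$ we have $N_Q\ge cNb^d$ for every $Q$, and the criterion \eqref{crit} at the true model is at most
\[
C\sigma\sqrt{\log N/(Nb^d)}\le Cb^{s+1}.
\]
Then it is also at most $Cb^{s+1}$ at $\tilde\vartheta=\bar\vartheta$. So the average of $D_{t_j}$ over the initial positions in any $Q$ is $O(b^{s+1})$.

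Each coordinate of $D_{t_j}$ equals its average at some point of $Q$, by the intermediate value theorem. Apply Lemma \ref{lem:samp} to each coordinate, on cubes of side $n_0b$. It gives $\|\Lambda\|_\infty\le Cb^{s-1}$, and Proposition \ref{prop:stab} gives $\|\nabla\bar V-\nabla V\|_\infty\le Cb^{s-1}$. On the exceptional event the error is bounded.

\textbf{Lower bound.}
The first term of $R$ follows from Theorem \ref{teo:low}, since noisy data can be simulated from exact trajectories. For the second, we compare the models $\vartheta$ and $\vartheta^\sharp=(\tilde V,\mu_0)$ of Lemma \ref{lem:cloak}, which have the same initial density. We claim that
\begin{equation}\label{L2flow}
\sup_{t\le T}\|X^\sharp_t-X_t\|_2\le Cr^{s+1+d/2}.
\end{equation}
Given this, the divergence between the data laws is
\[
\frac N{2\sigma^2}\sum_{j=1}^M\int|X^\sharp_{t_j}-X_{t_j}|^2\mu_0\le CN\sigma^{-2}r^{2s+2+d}.
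\]
After a translation, \eqref{lecam} with $r=r_0(\sigma^2/N)^{1/(2s+2+d)}$ completes the proof.

\textbf{Proof of \eqref{L2flow}.}
The function $\nu=\mu_0-\tilde\mu_0$ has integral zero. By Lemma \ref{lem:cloak}(d), $\|\nu\|_2\le Cr^{s+d/2}$, and its Fourier coefficients satisfy
\[
\Big|\int e^{-ik\cdot x}\nu\Big|\le|k|\int|x||\nu|\le C|k|r^{s+1+d}.
\]
Use the second bound for $|k|\le1/r$ and the first for $|k|>1/r$. This gives $\|\nu\|_{H^{-5/4}}\le Cr^{s+d/2+5/4}$.

The operator $\tilde\A$ is self-adjoint and nonpositive in $L^2(e^{-\tilde V})$. Its graph norm is equivalent to the $H^2$ norm, uniformly in $r$. By the spectral theorem and interpolation, $\|e^{t\tilde\A}f\|_{H^a}\le Ct^{-a/2}\|f\|_2$ for $0\le a\le2$ and $t\le T$.

The difference $q_t=u^\sharp_t-\tilde u_t=e^{t\tilde\A}(e^{\tilde V}\nu)$ satisfies $\int q_tfe^{-\tilde V}=\int\nu\,e^{t\tilde\A}f$. By duality with $a=0$ and $a=5/4$,
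\[
\|q_t\|_{H^1}\le Ct^{-1/2}\|q_{t/2}\|_2\le Cr^{s+d/2}\,t^{-1/2}\min\{1,(r^2/t)^{5/8}\}.
\]
The time integral of the right side is at most $Cr^{s+1+d/2}$. By \eqref{vdiff} below, $\|v_t^\sharp-\tilde v_t\|_2\le C\|q_t\|_{H^1}$. Together with Lemma \ref{lem:cloak}(c), this gives $\int_0^T\|v^\sharp_t-v_t\|_2\,dt\le Cr^{s+1+d/2}$. Finally, Gronwall's inequality yields
\[
|X^\sharp_t-X_t|\le C\int_0^t|v^\sharp_{t'}-v_{t'}|\circ X_{t'}\,dt',
\]
and the Jacobians of $X_{t'}$ are bounded below. This proves \eqref{L2flow}.
\end{proof}

\section{Genericity of Assumption 2}\label{sec:gen}

\begin{lema}\label{lem:crit}
A model is steepening in each of the following cases.
\begin{enumerate}
\item[(a)] At every $x$, the vectors $v_t(x)$, $T/2<t<T$, span $\R^d$.
\item[(b)] For some $t\in(T/2,T)$, the field $v_t$ is Morse--Smale: its zeros are hyperbolic, and their stable and unstable manifolds meet transversally.
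\item[(c)] $d=1$ and $\mu_0\ne e^{-V}$.
\end{enumerate}
\end{lema}

\begin{proof}
For $t\in(T/2,T)$, let $\phi^t_\tau$, $\tau\in\R$, be the flow of the frozen field $v_t$. By Theorem \ref{teo:reg}(b), $X_{t,t+\varepsilon}=\id+\varepsilon v_t+o(\varepsilon)$ in $C^1$. The $n$-th iterate of $X_{t,t+\tau/n}$ is thus a consistent Euler scheme for $\phi^t_\tau$ and its variational equation. So $\phi^t_\tau$ is a $C^1$ limit of words.

Call $z\in\R^d$ \emph{contracted at $x$} if $\inf_\tau|\nabla\phi^t_\tau(x)z|=0$ for some $t$. We have
\[
\big(\nabla\phi^t_\tau(x)^{-\top}\xi\big)\cdot\big(\nabla\phi^t_\tau(x)z\big)=\xi\cdot z .
\]
Hence \eqref{steep} holds for some word as soon as $\xi\cdot z\ne0$ for a contracted $z$. It suffices to show that the contracted vectors span $\R^d$ at every point.

(a) We have $\nabla\phi^t_\tau(x)v_t(x)=v_t(\phi^t_\tau(x))$. Since $v_t$ is a gradient on a compact manifold, this is square integrable in $\tau$. So $v_t(x)$ is contracted.

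(b) Every point lies on a stable and on an unstable manifold. Vectors tangent to either are contracted, and together they span $\R^d$.

(c) The vector $1$ is contracted at $x$ unless $v_t(x)=v_t'(x)=0$ for all $t\in(T/2,T)$. In that case $u_t'(x)=\partial_tu_t(x)=0$ for these $t$, by \eqref{back}. Expand $u_t=1+\sum_{\lambda>0}e^{-\lambda t}f_\lambda$, where $\A f_\lambda=-\lambda f_\lambda$. Uniqueness of Dirichlet series gives $f_\lambda(x)=f_\lambda'(x)=0$. Each $f_\lambda$ solves a second order linear ODE, so it vanishes identically. Thus $u_0=1$, which is excluded.
\end{proof}

The next proof follows Whitney's dimension count for immersions. For a related use of Whitney's theorem see \citep{BY}.

\begin{prop}
For every normalized $V\in C^s$, the initial densities for which $(V,\mu_0)$ is steepening are open and dense in the $C^s$ topology.
\end{prop}

\begin{proof}
Openness follows from Remark \ref{rem:open}. For density, fix distinct times $\tau_1,\dots,\tau_{2d}$ in $(T/2,T)$. For $(x,\xi)\in\Pi^d\times S^{d-1}$ and $f\in C^s$, put $\ell(f)=\xi\cdot\nabla f(x)$ and
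\[
\Psi_{x,\xi}(f)=\big(\ell(e^{\tau_i\A}f)\big)_{i\le2d}\in\R^{2d}.
\]

We claim that $\Psi_{x,\xi}$ is onto. Otherwise its range is orthogonal to some $a\neq0$. Testing on an orthonormal basis of eigenfunctions, $\A f_k=-\lambda_kf_k$, gives $\ell(f_k)\sum_ia_ie^{-\lambda_k\tau_i}=0$. The sum is nonzero for large $\lambda_k$, so $\ell(f_k)=0$ for all but finitely many $k$. Since $e^{t\A}$ maps $L^2$ continuously into $C^1$, it follows that $|\ell(e^{t\A}f)|\le C'\|f\|_2$ with $C'$ independent of $t>0$. Letting $t\to0$ bounds $\xi\cdot\nabla f(x)$ by $C'\|f\|_2$ for all smooth $f$, which is impossible.

By compactness, there is a finite-dimensional space $H\subset C^s$ on which all the maps $\Psi_{x,\xi}$ are onto. The set of $(f,x,\xi)\in H\times\Pi^d\times S^{d-1}$ with $\Psi_{x,\xi}(u_0+f)=0$ is then a $C^1$ manifold of dimension $\dim H-1$. Its projection to $H$ has measure zero. So for almost every small $f\in H$, the density proportional to $e^{-V}(u_0+f)$ satisfies Lemma \ref{lem:crit}(a).
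\end{proof}

\section{Regularity estimates of \texorpdfstring{$X_t$}{Xt}}\label{sec:reg}

Parts (a) and (b) below follow from standard parabolic theory. Part (c) is the extra derivative that makes the upper bound match the lower bound.

\begin{teo}\label{teo:reg}
The following hold for $\vartheta\in\B_L$ and $0<t\le T$.
\begin{enumerate}
\item[(a)] We have $c\le u_t\le C$ and
\[
\|u_t\|_{C^s}+\|\log\mu_t\|_{C^s}+\|v_t\|_\infty+t^{1/2}\|v_t\|_{C^s}+\|X_t^{\pm1}-\id\|_{C^s}\le C .
\]
\item[(b)] The map $(t,\vartheta)\mapsto X_t$ is continuous from $[0,T]\times\B_L$ to $C^1$. The map $t\mapsto v_t$ is continuous from $(0,T]$ to $C^1$.
\item[(c)] $\|X_t-\id\|_{C^{s+1}}\le C$.
\end{enumerate}
\end{teo}

\begin{proof}
(a) The maximum principle bounds $u_t$ above and below. For non-integer $a>0$ the heat semigroup is bounded on $C^a$ and satisfies
\[
\|e^{t\Delta}f\|_{C^{a+1}}\le Ct^{-1/2}\|f\|_{C^a},\qquad
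\Big\|\int_0^te^{(t-t')\Delta}f_{t'}\,dt'\Big\|_{C^{a+2}}\le C\sup_{t'}\|f_{t'}\|_{C^a};
\]
see \citep[Chapters 2 and 3]{BCD}. We apply Duhamel's formula to \eqref{back}, with $\|\nabla V\cdot\nabla u_t\|_{C^{s-1}}\le C\|u_t\|_{C^s}$. The first estimate and the singular Gronwall lemma give $\|u_t\|_{C^s}\le C$. Both estimates then give $\|u_t\|_{C^{s+1}}\le Ct^{-1/2}$. This bounds $\log\mu_t$ and $v_t$. Since $\|v_t\|_{C^s}$ is integrable in time, the usual ODE estimates bound the flow and its inverse in $C^s$.

(b) For two models, $q=\tilde u-u$ solves
\begin{equation}\label{qeq}
\partial_tq=\tilde\A q-\nabla W\cdot\nabla u .
\end{equation}
By the maximum principle, $\|q_t\|_\infty\le\|q_0\|_\infty+C\|\nabla W\|_\infty$. Interpolating with (a), we see that $\tilde v\to v$ uniformly when $\tilde\vartheta\to\vartheta$. By Gronwall's inequality the flows converge uniformly, and they are uniformly Lipschitz in time. Interpolation with the $C^s$ bound gives joint continuity in $C^1$. Likewise $u$ is continuous, and bounded in $C^{s+1}$ away from $t=0$, so $t\mapsto v_t$ is continuous in $C^1$ there.

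(c) By mollification and (b), applied in $\B_{L+1}$, it suffices to prove the bound for smooth models. Write $s=m+\alpha$ with $m\ge1$ an integer and $0<\alpha<1$, and put $y(t)=1+\|X_t-\id\|_{C^{s+1}}$. Fix a multi-index $\gamma$ with $|\gamma|=m$, and let
\[
Z=\partial^\gamma X_t,\qquad z=Z\circ X_t^{-1}.
\]
By (a), $\|Z\|_{C^{1+\alpha}}\le C\|z\|_{C^{1+\alpha}}$ and $\|z\|_\infty\le C$. We bound the divergence and the curl of $z$.

\textbf{Divergence.} The chain rule gives
\[
(\diver z)\circ X_t=\operatorname{tr}\big((\nabla X_t)^{-1}\nabla Z\big)=\partial^\gamma\log\det\nabla X_t+P .
\]
Here $P$ is a polynomial in the entries of $(\nabla X_t)^{-1}$ and in derivatives of $X_t$ of order at most $m$. By \eqref{mass} and (a), $\log\det\nabla X_t$ is bounded in $C^s$. Hence $\|\diver z\|_{C^\alpha}\le C$.

\textbf{Curl.} Let $\mathrm d$ denote the exterior derivative in space. The form $\Omega_t=\sum_k\mathrm dZ^k\wedge\mathrm dX_t^k$ is the pull-back by $X_t$ of $\sum_k\mathrm dz^k\wedge\mathrm dx^k$, whose coefficients are $\partial_iz^k-\partial_kz^i$. It vanishes at $t=0$, where $Z$ is constant.

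Since $v_t$ is a gradient, $\sum_k\dot X_t^k\,\mathrm dX_t^k=-\mathrm d(\log u_t\circ X_t)$. This gives the Cauchy invariant
\[
\sum_k\mathrm d\dot X_t^k\wedge\mathrm dX_t^k=0 .
\]
We apply $\partial^\gamma$ to this identity and use the result to eliminate $\dot Z$ from $\dot\Omega_t$:
\[
\dot\Omega_t=\sum_k\mathrm dZ^k\wedge\mathrm d\dot X_t^k-\sum_k\sum_{\gamma'\le\gamma,\ \gamma'\ne\gamma}\binom{\gamma}{\gamma'}\mathrm d\partial^{\gamma'}\dot X_t^k\wedge\mathrm d\partial^{\gamma-\gamma'}X_t^k .
\]
Every term has at most $m$ derivatives on $\dot X_t$ and at most $m+1$ on $X_t$. As $\|\dot X_t\|_{C^s}=\|v_t\circ X_t\|_{C^s}\le Ct^{-1/2}$, we get $\|\dot\Omega_t\|_{C^\alpha}\le Ct^{-1/2}y(t)$.

\textbf{Conclusion.} Schauder's estimate for $\Delta z^k=\partial_k\diver z+\sum_i\partial_i(\partial_iz^k-\partial_kz^i)$ gives
\[
\|z\|_{C^{1+\alpha}}\le C\big(\|z\|_\infty+\|\diver z\|_{C^\alpha}+\|\Omega_t\|_{C^\alpha}\big).
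\]
Summing over $\gamma$, we find $y(t)\le C+C\int_0^t\tau^{-1/2}y(\tau)\,d\tau$. Gronwall's inequality bounds $y$.
\end{proof}

\section{Technical lemmas}\label{sec:tec}

The first lemma says that the velocity depends on the model in a smoothing way.

\begin{lema}\label{lem:vel}
For $p>d+2$ there are $\kappa\in(0,1)$ and $C$, depending also on $p$, such that for all $\vartheta,\tilde\vartheta\in\B_L$,
\[
\|\tilde v-v\|_{C^\kappa(I\times\Pi^d)}\le C\delta,\qquad \delta=\|\nabla W\|_p+\|\nabla G_0\|_p .
\]
\end{lema}

\begin{proof}
By the normalizations, each of $W$ and $G_0$ vanishes somewhere. Morrey's inequality bounds both by $C\delta$, so $q=\tilde u-u$ has $\|q_0\|_\infty\le C\delta$. The source term in \eqref{qeq} has $L^p$ norm at most $C\delta$ at each time. The Markov semigroup $e^{t\tilde\A}$ is a contraction of $L^p(e^{-\tilde V})$, so $\|q_t\|_p\le C\delta$.

We now use the interior $W^{2,1}_p$ estimate and the parabolic Sobolev embedding \citep[Chapter IV, \S\S9--10, and Chapter II, Lemma 3.3]{LSU}. For $p>d+2$ and a heat equation with bounded drift, they bound the solution and its gradient in $C^\kappa(I\times\Pi^d)$ by the norms of the solution and of the source in $L^p((0,T)\times\Pi^d)$. Thus $q$ and $\nabla q$ have $C^\kappa$ norm at most $C\delta$. For the same reason $u$, $\tilde u$ and their gradients have $C^\kappa$ norm at most $C$. The lemma follows from
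\begin{equation}\label{vdiff}
\tilde v-v=-\frac{\nabla q}{\tilde u}+\frac{q\,\nabla u}{u\,\tilde u}
\end{equation}
and the lower bounds on $u$ and $\tilde u$.
\end{proof}

The second lemma is a standard sampling inequality; see \citep{Wend}.

\begin{lema}\label{lem:samp}
There is an integer $n_0=n_0(d,s)\ge2$ with the following property. Let $Q$ be a cube of side $\rho\le1$ and let $f\in C^{s+1}$. Suppose that each of the $n_0^d$ congruent subcubes of $Q$ contains a point where $|f|\le\eta$. Then
\[
|\nabla^af(x)|\le C\rho^{-a}\big(\eta+\rho^{s+1}\|f\|_{C^{s+1}}\big),\qquad x\in Q,\quad a=0,1,2 .
\]
\end{lema}

\begin{proof}
By scaling and equivalence of norms, polynomials $P$ of degree at most $\lfloor s\rfloor+1$ satisfy $\sup_Q|\nabla^aP|\le C_0\rho^{-a}\sup_Q|P|$ for $a\le2$, with $C_0\ge1$. Take $n_0\ge2C_0\sqrt d$. Then $P$ varies by at most $\frac12\sup_Q|P|$ on each subcube. So $\sup_Q|P|$ is at most twice the maximum of $|P|$ over the given points. Apply this to the Taylor polynomial of $f$ at $x$, which is within $C\rho^{s+1}\|f\|_{C^{s+1}}$ of $f$ on $Q$.
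\end{proof}

\end{document}
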